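# Exact Errors of Uniform Approximation on $\mathbf R^n$ by Superpositions of a Step or Sigmoid Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Ito (1991) proved that finite linear combinations of the step functions $H(x\cdot\omega-t)$ approximate every rapidly decreasing continuous function uniformly on $\mathbf R^n$. This article studies, for $n\ge2$, the least uniform error $\rho(f)$ of such sums when $f$ need not decrease and the number of terms is unrestricted. If $f$ is constant on the cells of a finite hyperplane arrangement, then $\rho(f)$ is the value of an explicit finite linear program. An integral of $H$ attains this value, and $N$ terms come within $O(N^{-(n+1)/(2n)})$ of it. A second linear program gives $\rho(f)$ for the output of any network whose first hidden layer consists of continuous sigmoid units and whose later layers are continuous. For every bounded $f$ we have $\delta(f)/4\le\rho(f)\le(n+3)\delta(f)/4$, where $\delta(f)$ compares only four values of $f$ at a time, and the linear growth in $n$ cannot be reduced. For bounded uniformly continuous $f$, the error is unchanged if $H$ is replaced by an unscaled continuous sigmoid function whose derivative has a Fourier transform vanishing on no interval. As applications, the indicator of every simple convex polytope has error exactly $(n-1)/(2n)$, and linear programming decides which polyhedral regions a threshold network with one hidden layer can classify.*

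**Keywords**—Three-layered neural network, Heaviside function, Sigmoid function, Best uniform approximation, Hyperplane arrangement, Integral representation, Linear programming.

## 1. INTRODUCTION

Cybenko (1989), Funahashi (1989), and Hornik, Stinchcombe, and White (1989) showed that a three-layered network, that is, a network with one hidden layer, can approximate any continuous function on a compact set. Ito (1991) passed to the whole space. He represented a Schwartz function as an integral of step functions and approximated the integral by finite sums. His Theorem 4.1 and Corollary 4.3 give uniform approximation on $\mathbf R^n$ of rapidly decreasing continuous functions, by step units and by certain unscaled sigmoid units. Ito (1992) and Chen, Chen, and Liu (1995) continued the study of approximation on the whole space. The closest recent work is that of van Nuland (2024). He treated all continuous functions vanishing at infinity, for a wide class of activations, and identified the uniform closure of the sigmoid networks with two or more hidden layers. He also exhibited functions in that closure which stay at a positive distance from all networks with one hidden layer. For step units, limitations of one hidden layer are shown on particular targets by Khalife, Cheng, and Basu (2021) and by Kong, Chen, Langer, and Schmidt-Hieber (2025).

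A related question is which polyhedral regions can be classified by one hidden layer followed by a threshold. Gibson (1996) answered it for bounded planar domains under a general position assumption. Brightwell, Kenyon, and Paugam-Moisy (1997) gave local conditions in the plane and found a further, nonlocal obstruction. The difficulty is that a network may profit from arbitrarily many hyperplanes other than those which bound the region.

We keep the uniform norm on the whole space and ask for the *value* of the least error $\rho(f)$. In this notation, Ito's theorem says that $\rho(f)=0$ for rapidly decreasing continuous $f$. We prove the following for $n\ge2$.

(a) If $f$ is constant on the cells of a finite hyperplane arrangement, then $\rho(f)$ is the value of a finite linear program which involves only that arrangement (Theorem 4.1). This covers all networks, of any depth, whose first hidden layer consists of step units.

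(b) If $f$ is the output of a network with continuous sigmoid units in the first hidden layer and continuous later layers, then $\rho(f)$ is again the value of a finite linear program (Theorem 4.3).

(c) For an arbitrary bounded $f$, the error is the infimum of the programs of the type used in (a). A comparison of four values at a time determines it up to a factor $n+3$, and a factor of order $n$ is unavoidable (Theorems 4.1 and 4.4).

For bounded uniformly continuous targets, the error is the same with continuous sigmoid units. These need not be scaled if they satisfy a condition on the Fourier transform (Corollary 4.2).

Section 3 constructs an integral of step functions with prescribed behaviour near every intersection of the given hyperplanes. Section 4 replaces it by finite sums and derives the error formulae. Section 5 recovers Ito's theorem, computes the error for simple polytopes, and answers the classification question in every dimension $n\ge2$.

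Several ideas are borrowed. The order of the argument and the passage from step to sigmoid units by convolution are Ito's. Flags were used to study Heaviside functions of an arrangement by Varchenko and Gel'fand (1987). The gluing in Section 3 is the convexity argument familiar from the selection theorem of Michael (1956). Our dual formula is of the same kind as that of Diliberto and Straus (1951) for approximation by sums $g(x)+h(y)$. Two known results, Theorems A and B, are quoted without proof.

## 2. PRELIMINARIES

Throughout, $n\ge2$. We put $H(t)=1$ for $t\ge0$ and $H(t)=0$ for $t<0$. A *step network* with $N$ units is a function
$$g(x)=c_0+\sum_{k=1}^Nc_kH(x\cdot\omega_k-t_k),\qquad|\omega_k|=1.\tag{2.1}$$
The constant term does not affect the least error, since $M^{-1}\sum_{j=1}^M\{H(x_1-j)+H(j-x_1)\}$ is within $1/M$ of $1$. For a bounded function $f$ on $\Omega\subset\mathbf R^n$, set
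$$\rho_\Omega(f)=\inf_g\sup_{x\in\Omega}|f(x)-g(x)|,\qquad\rho(f)=\rho_{\mathbf R^n}(f),$$
where $g$ runs over all step networks.

Let $e=(0,\dots,0,1)\in\mathbf R^{n+1}$ and $U=\{X:e\cdot X>0\}$. We identify $x\in\mathbf R^n$ with the ray through $(x,1)$. Functions on $\mathbf R^n$ then become positively homogeneous functions of degree zero on $U$, and a unit takes the form $H(a\cdot X)$. An *integral network* is a function
$$G(X)=c_0+\int_{\mathbf S^n}H(a\cdot X)\,d\nu(a),$$
where $\nu$ is a finite signed measure. Step networks correspond to finitely supported $\nu$.

**THEOREM A** (see Rubin, 1999). Let $\mu$ be the uniform probability measure on $\mathbf S^{m-1}$. For every odd $C^\infty$-function $\eta$ on $\mathbf S^{m-1}$ there is an odd $C^\infty$-function $q$ such that $\eta(Z)=\int H(a\cdot Z)q(a)\,d\mu(a)$ for all $Z\in\mathbf S^{m-1}$.

The cases $m=1,2$ are elementary.

**THEOREM B** (Matoušek, 1995). There is a constant $C_n$ with the following property. For every probability measure $\nu$ on $\mathbf S^n$ and every $N\ge1$, some probability measure $\nu'$ supported on at most $N$ points satisfies $|\nu(D)-\nu'(D)|\le C_nN^{-(n+1)/(2n)}$ for all closed hemispheres $D$.

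This is Matoušek's bound for set systems which cut $O(m^n)$ subsets out of any $m$ points. The theorem of Vapnik and Chervonenkis (1971) extends it from finite sets to arbitrary measures. Ma, Siegel, and Xu (2022) applied it to step networks.

We now introduce the combinatorial notions. An *arrangement* in a Euclidean space $V$ is a finite spanning set $A$ of nonzero vectors. Unless otherwise stated, $V=\mathbf R^{n+1}$ and $e\in A$. Any finite family of hyperplanes of $\mathbf R^n$ can be enlarged to such an arrangement.

A *cell* is a maximal nonempty set on which all the signs $\operatorname{sgn}(a\cdot X)\in\{-1,0,1\}$, $a\in A$, are constant. A *flat* is an intersection of some of the hyperplanes $a^\perp$, $a\in A$. Both $V$ and $\{0\}$ are flats. We write $L(X)$ for the smallest flat containing $X$, and $A_L=A\cap L^\perp$.

If $L\subset M$ are flats with $\dim M=\dim L+1$, each of the two components $E$ and $-E$ of $M\setminus L$ is called a *half-flat*. We write $\partial E=L$ and $[E]=M$. A *path from $L$* is a sequence of half-flats
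$$\gamma=(E_1,\dots,E_k),\qquad\partial E_1=L,\quad\partial E_{j+1}=[E_j].$$
Its *end* $[\gamma]$ is $[E_k]$, or $L$ if $k=0$. A path starts from $\{0\}$ unless another flat is named.

For any $a\perp L$, let $\operatorname{sgn}_\gamma(a)$ be the sign of $a\cdot X$ on the first $E_j$ on which it does not vanish identically, and let it be $0$ if there is no such $E_j$. Choose $\theta_j\in E_j$ and put
$$X_\tau=\tau\theta_1+\tau^2\theta_2+\dots+\tau^k\theta_k.\tag{2.2}$$
Then $\operatorname{sgn}(a\cdot X_\tau)=\operatorname{sgn}_\gamma(a)$ for all small $\tau>0$.

We say that a path $\gamma$ from $L$ *leads to* $X$ if
$$\operatorname{sgn}_\gamma(a)=\operatorname{sgn}(a\cdot X)\quad\text{for all }a\in A_L.$$
In that case $[\gamma]$ is the smallest flat containing $L$ and $X$. In particular, a path from $\{0\}$ leads to the points of exactly one cell, and this cell contains $X_\tau$ for small $\tau$.

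**LEMMA 2.1.** For every flat $L$ and every $X\in V$, some path from $L$ leads to $X$.

*Proof.* Let $M$ be the smallest flat containing $L$ and $X$. We use induction on $\dim M$. If $M=L$, take the empty path.

Otherwise, the points of $M$ with the same signs as $X$ for all $a\in A_L$ form a proper open polyhedral cone in $M$. Take a facet of this cone. It spans a flat $M'\supset L$ of dimension $\dim M-1$. A point $Y$ in the relative interior of the facet has the same sign as $X$ for every $a\in A_L$ not orthogonal to $M'$. By induction, some path from $L$ leads to $Y$, and it ends at $M'$. Append the component of $M\setminus M'$ which contains $X$. □

A function $w$ on the half-flats is *odd* if $w(-E)=-w(E)$. We write $w(\gamma)=\sum_jw(E_j)$. A *labelling* consists of an odd function $w$ and an arbitrary real function $c$ on the flats. Its value on a path is
$$\Phi(\gamma)=c([\gamma])+w(\gamma).$$

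**LEMMA 2.2.**

1. For every integral network $G$ and every arrangement, there is a labelling such that $G(X_\tau)\to\Phi(\gamma)$ as $\tau\downarrow0$, for every path $\gamma$. If $G$ is a step network, equality holds for small $\tau$.
2. For every step network $g$ and every arrangement in $V=\mathbf R^n$, there are an odd function $w$ and numbers $c_y(L)$ such that, for every $y\in\mathbf R^n$ and every path $\alpha$ of length $k$,
$$g(y+\tau^{-k-1}X_\tau)=c_y([\alpha])+w(\alpha)\quad\text{for small }\tau>0.$$

*Proof.* Let $a\in V$ be arbitrary. If $a\perp\partial E$, let $w_a(E)$ be half the sign of $a\cdot X$ on $E$. Otherwise let $w_a(E)=0$. Put $c_a(L)=1$ if $a\perp L$, and $c_a(L)=1/2$ otherwise. At most one half-flat of a path contributes to $w_a(\gamma)$, and
$$\operatorname{sgn}_\gamma(a)=2w_a(\gamma),\qquad H(\operatorname{sgn}_\gamma(a))=c_a([\gamma])+w_a(\gamma).\tag{2.3}$$
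Integration with respect to $\nu$ and dominated convergence give item 1.

For item 2, consider one unit $H(x\cdot\omega-t)$ at $x=y+\tau^{-k-1}X_\tau$. If $\omega\perp[\alpha]$, it equals $H(y\cdot\omega-t)$, and $w_\omega(\alpha)=0$. Otherwise it equals $1/2+w_\omega(\alpha)$ for small $\tau$. Sum over the units. □

A *sigmoid function* in this article is a continuous nondecreasing function $\varphi$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The following lemma is a standard argument of Wiener's type. Its proof is in the Appendix.

**LEMMA 2.3.** Let $\varphi$ be a sigmoid function. The constants and the functions $u\mapsto\varphi(ru-t)$, $r>0$, $t\in\mathbf R$, span a dense subspace of $C[-\infty,\infty]$. If the Fourier transform of the measure $d\varphi$ vanishes on no interval, then $r=1$ suffices.

## 3. THE INTEGRAL REPRESENTATION

Lemma 2.2 attaches a labelling to every network. We now go in the opposite direction, from an arbitrary labelling to a network. For a flat $L\ne V$, let $\mathbf S_L$ be the unit sphere of $L^\perp$ and $\mu_L$ its uniform probability measure. The vectors in $\mathbf S_L$ describe all the hyperplanes containing $L$, whether or not they belong to the arrangement.

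**THEOREM 3.1.** For every labelling of an arrangement $A$, there are a constant $c_0$ and $C^\infty$-functions $q_L$ on $\mathbf S_L$ such that
$$G(X)=c_0+\sum_{L\ne V}\int_{\mathbf S_L}H(a\cdot X)\,q_L(a)\,d\mu_L(a)\tag{3.1}$$
satisfies, for every $X\in V$,
$$\min_{\gamma\text{ leads to }X}\Phi(\gamma)\ \le\ G(X)\ \le\ \max_{\gamma\text{ leads to }X}\Phi(\gamma).\tag{3.2}$$

*Proof.* For a flat $L$, let $I_L(X)$ be the smallest interval containing $w(\gamma)$ for all paths $\gamma$ from $L$ which lead to $X$. It is nonempty by Lemma 2.1. It is unchanged when $X$ is multiplied by a positive number or translated by a vector of $L$. Moreover, $I_L(-X)=-I_L(X)$, and $I_L(X)=\{0\}$ for $X\in L$.

Call a function on $V$ *regular along $L$* if it is odd, positively homogeneous of degree zero, invariant under translations by $L$, and $C^\infty$ off $L$. Such a function vanishes on $L$. We construct, by descending induction on the flats, functions $h_L$ regular along $L$ such that
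$$G_L(X):=\sum_{M\supset L}h_M(X)\in I_L(X)\qquad\text{for all }X\in V.\tag{3.3}$$

Start with $h_V=0$. Suppose that $h_M$ has been constructed for all flats $M\supsetneq L$, and let $G'$ be their sum. Fix $Z\in\mathbf S_L$. Choose a path $\alpha$ from $L$ leading to $Z$. Its end $M$ is the smallest flat containing $L$ and $Z$, so $M\supsetneq L$.

Let $X$ be so close to $Z$ that $a\cdot X$ has the sign of $a\cdot Z$ whenever $a\in A_L$ and $a\cdot Z\ne0$. The remaining vectors of $A_L$ are exactly those of $A_M$. Therefore, if a path $\beta$ from $M$ leads to $X$, the concatenation $\alpha\beta$ is a path from $L$ which leads to $X$. By (3.3) for $M$,
$$w(\alpha)+G_M(X)\in w(\alpha)+I_M(X)\subset I_L(X).$$
The difference $G'-G_M$ is the sum of the $h_K$ over those flats $K\supsetneq L$ which do not contain $M$. None of these flats contains $Z$. Hence
$$\eta_Z=w(\alpha)+G_M-G'$$
is $C^\infty$ in a neighbourhood of $Z$, and $G'(X)+\eta_Z(X)\in I_L(X)$ there.

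Combine finitely many of the $\eta_Z$ by a smooth partition of unity on $\mathbf S_L$. Since each $I_L(X)$ is convex, the resulting $C^\infty$-function $\eta$ satisfies $G'(X)+\eta(X)\in I_L(X)$ on $\mathbf S_L$. The same holds for the odd part of $\eta$, because $G'$ is odd and $I_L(-X)=-I_L(X)$. Let $h_L$ be the function regular along $L$ which extends this odd part. Then (3.3) holds off $L$ by invariance, and it holds on $L$ because $G_L$ vanishes there. This completes the induction.

Set $G(X)=G_{\{0\}}(X)+c(L(X))$. Every path leading to $X$ ends at $L(X)$, so (3.2) holds.

It remains to write $G$ in the form (3.1). By Theorem A, each $h_L$ with $L\ne V$ is an integral over $\mathbf S_L$ of the required form with an odd density. The formula is also correct for $X\in L$, where both sides vanish. Next, solve the triangular system $\sum_{L\supset K}b_L=c(K)$ for numbers $b_L$. Then $c(L(X))=\sum_Lb_L\chi_L(X)$, where $\chi$ denotes an indicator function. Finally, $\chi_V=1$ and
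$$\chi_L(X)=2\int_{\mathbf S_L}H(a\cdot X)\,d\mu_L(a)-1\qquad(L\ne V).$$
Adding these representations gives (3.1). □

Let $\Omega\subset\mathbf R^n$ be a nonempty union of cells of $A$, and let $f$ be bounded on $\Omega$. Define
$$\lambda_A(f)=\min_{w,c}\ \sup\bigl\{\,|f(X)-\Phi(\gamma)|\ :\ X\in\Omega,\ \gamma\text{ leads to }X\,\bigr\}.\tag{3.4}$$
This is a finite linear program, whose data are the supremum and the infimum of $f$ on each cell in $\Omega$. In particular, the minimum is attained. Let $o_A(f)$ be the largest difference between these two numbers on a cell.

**COROLLARY 3.2.** Some network of the form (3.1) satisfies $\sup_\Omega|f-G|\le\lambda_A(f)$. Every integral network satisfies $\sup_\Omega|f-G|\ge\lambda_A(f)-o_A(f)$. Thus, if $f$ is constant on each cell, it has a best approximation among all integral networks, and its error is $\lambda_A(f)$.

*Proof.* Apply Theorem 3.1 to a minimizing labelling. Both ends of (3.2) are within $\lambda_A(f)$ of $f(X)$, and hence so is $G(X)$.

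Conversely, take the labelling attached to an integral network $G$ by Lemma 2.2. If $\gamma$ leads to $X\in\Omega$, then $X_\tau$ lies in the cell of $X$ for small $\tau$. Hence
$$|f(X)-G(X_\tau)|\le o_A(f)+\sup_\Omega|f-G|.$$
Let $\tau\downarrow0$. □

## 4. APPROXIMATION BY FINITE SUMS

We first state the main theorem and then pass to sigmoid units and to sigmoid targets. The section ends with the estimate for arbitrary bounded functions.

**THEOREM 4.1.** Let $\Omega\subset\mathbf R^n$ be a nonempty union of cells of an arrangement $A$, and let $f$ be bounded on $\Omega$. Then
$$\lambda_A(f)-o_A(f)\le\rho_\Omega(f)\le\lambda_A(f).\tag{4.1}$$
In particular,
$$\rho_\Omega(f)=\lambda_A(f)\qquad\text{if }f\text{ is constant on each cell.}\tag{4.2}$$
There is a constant $C$, depending on $f$ and $A$, such that for every $N\ge2$ some step network $g$ with at most $N$ units satisfies
$$\sup_\Omega|f-g|\le\lambda_A(f)+CN^{-(n+1)/(2n)}.\tag{4.3}$$
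For every bounded $f$ on $\mathbf R^n$, we have $\rho(f)=\inf_A\lambda_A(f)$.

*Proof.* The left inequality in (4.1) is contained in Corollary 3.2. Let $G$ be the network given by the first assertion of that corollary, and let $\nu$ be its measure. Apply Theorem B, with $\lfloor N/2\rfloor$ points, to the normalized positive and negative parts of $\nu$. As a function of $a$, $H(a\cdot X)$ is the indicator of a closed hemisphere. We therefore obtain a step network within $CN^{-(n+1)/(2n)}$ of $G$ on all of $\mathbf R^n$. This proves (4.3) and the right inequality in (4.1).

For the last assertion, let $g$ be a step network and choose $A$ to contain its hyperplanes. Then $g$ is constant on each cell. By Lemma 2.2, there is a labelling with $\Phi(\gamma)=g(X)$ whenever $\gamma$ leads to $X\in U$. Hence $\lambda_A(f)\le\sup|f-g|$. □

*Remark 4.1.* There are at most $|A|^j$ flats of codimension $j$, and each flat is the span of at most $2|A|$ half-flats. Hence there are at most $(n+2)(2|A|)^{n+1}$ paths. For fixed $n$ and rational data, (4.2) can therefore be evaluated in polynomial time.

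*Remark 4.2.* Let $f$ be constant on each cell, and write $f(\gamma)$ for its value on the cell to which $\gamma$ leads. Linear programming duality turns (4.2) into
$$\rho_\Omega(f)=\max\sum_\gamma m_\gamma f(\gamma).$$
Here $\gamma$ runs over the paths leading into $\Omega$, and the real numbers $m_\gamma$ satisfy
$$\sum_\gamma|m_\gamma|\le1,\qquad\sum_{[\gamma]=L}m_\gamma=0,\qquad\sum_{\gamma\ni E}m_\gamma=\sum_{\gamma\ni-E}m_\gamma$$
for all flats $L$ and half-flats $E$. Thus the optimal lower bound always has a finite certificate.

**COROLLARY 4.2.** Let $f$ be bounded and uniformly continuous on $\mathbf R^n$, and let $\varphi$ be a sigmoid function. Then $\rho(f)$ equals the least uniform error of the sums
$$c_0+\sum_kc_k\varphi(r_k\,x\cdot\omega_k-t_k),\qquad r_k>0,\quad|\omega_k|=1.$$
If the Fourier transform of $d\varphi$ vanishes on no interval, this remains true when all $r_k$ are fixed at $1$.

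*Proof.* Every sigmoid unit is a uniform limit of step networks. Hence the error with sigmoid units is at least $\rho(f)$.

Conversely, let $g$ be a step network and $\varepsilon>0$. Choose a smooth probability density $\psi$ with support so small that $\sup|f-f*\psi|<\varepsilon$. Then $\sup|f-g*\psi|\le\sup|f-g|+\varepsilon$. The function $g*\psi$ is a finite sum of functions $\Psi_k(x\cdot\omega_k)$ with $\Psi_k\in C[-\infty,\infty]$. Approximate each $\Psi_k$ by Lemma 2.3. □

The condition on $d\varphi$ holds for the logistic function, and for every continuous function $H_\sigma$ admitted in Corollary 4.3 of Ito (1991).

Now consider a network of any depth whose first hidden layer consists of sigmoid units and whose later layers are continuous. Its output has the form
$$f(x)=F(x\cdot\omega_1,\dots,x\cdot\omega_m),\qquad F\in C([-\infty,\infty]^m).\tag{4.4}$$
Adding dummy variables if necessary, we may suppose that $B=\{\omega_1,\dots,\omega_m\}$ is an arrangement in $\mathbf R^n$. For a path $\alpha$ of $B$, put $f_\alpha(y)=F(u_1,\dots,u_m)$, where
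$$u_i=y\cdot\omega_i\ \text{ if }\operatorname{sgn}_\alpha(\omega_i)=0,\qquad u_i=\pm\infty\ \text{ if }\operatorname{sgn}_\alpha(\omega_i)=\pm1.$$

**THEOREM 4.3.** For a function of the form (4.4),
$$\rho(f)=\frac12\,\min_w\ \max_{[\alpha]=[\beta]}\Bigl\{\sup_{y\in\mathbf R^n}\bigl(f_\alpha(y)-f_\beta(y)\bigr)-w(\alpha)+w(\beta)\Bigr\}.\tag{4.5}$$
Here $w$ runs over the odd functions on the half-flats of $B$, and $\alpha,\beta$ run over the pairs of paths of $B$ with a common end. The same value is the least error of the sums in Corollary 4.2.

*Proof.* Denote the right-hand side by $\kappa$. Let $g$ be a step network, and take $w$ from item 2 of Lemma 2.2. Along the curve $y+\tau^{-k-1}X_\tau$ belonging to $\alpha$, the function $f-g$ tends to $f_\alpha(y)-w(\alpha)-c_y([\alpha])$. Subtracting the limits for two paths with a common end gives $\kappa\le\sup|f-g|$. Hence $\kappa\le\rho(f)$.

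For the converse, let $\varepsilon>0$. Choose a nonempty finite set $T\subset\mathbf R$ which divides $[-\infty,\infty]$ into closed intervals such that $F$ oscillates by at most $\varepsilon$ on every product of these intervals. Let $A$ consist of $e$ and the vectors $(\omega_i,-t)$, $t\in T$. The flats of $A$ contained in $e^\perp=\mathbf R^n\times\{0\}$ are those of $B$.

A path of $A$ which leads to a point $x\in\mathbf R^n$ has the form $\alpha E\beta$. Here $\alpha$ is a path of $B$, and $E\subset U$ is a half-flat with $\partial E=[\alpha]$. For each half-flat $E$ of this kind, fix a point $(y_E,1)\in E$. If $\operatorname{sgn}_\alpha(\omega_i)=\pm1$, then $x\cdot\omega_i$ lies beyond $T$ on the side of $\pm\infty$. If $\operatorname{sgn}_\alpha(\omega_i)=0$, then no point of $T$ lies strictly between $x\cdot\omega_i$ and $y_E\cdot\omega_i$. Consequently
$$|f(x)-f_\alpha(y_E)|\le\varepsilon.\tag{4.6}$$

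We now label $A$. On the half-flats in $e^\perp$, let $w$ be a minimizer in (4.5). For $E$ as above, the numbers $f_\alpha(y_E)-w(\alpha)$ with $[\alpha]=\partial E$ lie in an interval of length $2\kappa$. Let $w(E)$ be its midpoint, and put $w(-E)=-w(E)$. Put $w=0$ on the remaining half-flats, and $c=0$. By (4.6), $\lambda_A(f)\le\kappa+\varepsilon$. Theorem 4.1 now gives $\rho(f)\le\kappa$.

The last assertion holds because $f$ is bounded and uniformly continuous. □

We turn to arbitrary bounded functions. Call four points $x_1,\dots,x_4\in\mathbf R^n$ *balanced* for $A$ if, for every $a\in A$, the signs of $a\cdot(x,1)$ at $x_1,x_2$ form the same unordered pair as the signs at $x_3,x_4$. Set
$$\delta_A(f)=\sup_{\text{balanced}}|f(x_1)+f(x_2)-f(x_3)-f(x_4)|,\qquad\delta(f)=\inf_A\delta_A(f).$$

**THEOREM 4.4.** For every bounded function $f$ on $\mathbf R^n$,
$$\frac14\,\delta(f)\le\rho(f)\le\frac{n+3}4\,\delta(f).\tag{4.7}$$
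For every $n\ge4$, there is a bounded uniformly continuous $f$ with $\delta(f)\le12$ and $\rho(f)\ge\lfloor n/2\rfloor-1$.

*Proof.* If $A$ contains the hyperplanes of a step network $g$, then $\delta_A(g)=0$. Hence $\delta(f)\le4\sup|f-g|$, which gives the left inequality. For the right inequality, fix $A$ and write $d=\delta_A(f)$. By Theorem 4.1 it suffices to show that $\lambda_A(f)\le(n+3)d/4$.

Extend $f$ to $-U$ by $f(-X)=-f(X)$. Suppose that $Y_1,\dots,Y_4$ lie on no hyperplane of $A$ and that $\sum_i\operatorname{sgn}(a\cdot Y_i)=0$ for all $a\in A$. Taking $a=e$, we see that exactly two of them, say $Y_1$ and $Y_2$, lie in $U$. Then $Y_1,Y_2,-Y_3,-Y_4$ are balanced. Hence
$$\Bigl|\sum_{i=1}^4f(Y_i)\Bigr|\le d.\tag{4.8}$$

Call a path *complete* if it ends at $V$. By Lemma 2.1, every half-flat $E$ belongs to a complete path $\gamma$. Let $\gamma^E$ be the path obtained from $\gamma$ by replacing $E$ with $-E$. Let $D(E)$ be the set of all differences $f(X)-f(X')$, where $\gamma\ni E$ is complete, $\gamma$ leads to $X$, and $\gamma^E$ leads to $X'$. By (2.3),
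$$\operatorname{sgn}(a\cdot X)-\operatorname{sgn}(a\cdot X')=4w_a(E)\qquad(a\in A),$$
and the right-hand side does not depend on $\gamma$. Given two such pairs $(X,X')$ and $(Y,Y')$, we can therefore apply (4.8) to $X,-X',-Y,Y'$. Thus $D(E)$ has diameter at most $d$.

Define $2w(E)$ as the mean of $\inf D(E)$ and $\sup D(E)$. Then $w$ is odd, since $D(-E)=-D(E)$. Let a complete path $\gamma=(E_1,\dots,E_{n+1})$ lead to $X$. Reverse its half-flats one after another, and choose points $X=X_0,X_1,\dots,X_{n+1}=-X$ to which the successive paths lead. Each difference $f(X_{j-1})-f(X_j)$ is within $d/2$ of $2w(E_j)$, and the sum of these differences is $2f(X)$. Hence
$$|f(X)-w(\gamma)|\le(n+1)d/4.\tag{4.9}$$
Put $c(V)=0$.

Next let $L\ne V$ be a flat which meets $U$, and fix a path $\beta$ from $L$ to $V$. Consider the pairs $X,X'\in U$ such that some path $\gamma$ ending at $L$ leads to $X$ and $\gamma\beta$ leads to $X'$. For two such pairs $(X,X')$ and $(Y,Y')$, the points $X,Y',X',Y$ are balanced. Indeed, if $a\perp L$, the signs at $X$ and $Y$ are $0$ and the signs at $X'$ and $Y'$ agree. Otherwise the signs at $X$ and $X'$ agree, and so do those at $Y$ and $Y'$.

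Therefore all the differences $f(X)-f(X')$ lie within $d/2$ of one number $b(L)$. Put $c(L)=b(L)+w(\beta)$. Applying (4.9) to $\gamma\beta$, we get
$$|f(X)-c(L)-w(\gamma)|\le d/2+(n+1)d/4.$$
This proves (4.7). The function in the last assertion is constructed in the Appendix. □

*Remark 4.3.* The left inequality in (4.7) is an equality for $f(x)=H(x_1)H(x_2)$. Here $\delta(f)\ge1$, as four points near the origin show, while $\{H(x_1)+H(x_2)\}/2-1/4$ has error $1/4$. The best constant on the right lies between $(\lfloor n/2\rfloor-1)/12$ and $(n+3)/4$, and we do not determine it exactly. Its growth contrasts with the theorem of Kalton and Roberts (1983), by which the analogous four-point condition on the discrete cube $\{0,1\}^n$ bounds the distance to the affine functions with a constant independent of $n$.

## 5. OTHER EXAMPLES

The first two examples solve the program (3.4) in closed form. The third concerns classification.

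*Example 5.1.* Let $f$ be continuous, and suppose that $f(t\omega)\to f_\infty(\omega)$ as $t\to\infty$, uniformly on $\mathbf S^{n-1}$. Put $s(\omega)=f_\infty(\omega)+f_\infty(-\omega)$. Then
$$\rho(f)=\tfrac14(\max s-\min s).\tag{5.1}$$
The case $f_\infty=0$ contains Theorem 4.1 of Ito (1991).

To obtain the lower bound, let $g$ be as in (2.1) and let $\omega$ be orthogonal to no $\omega_k$. Then $g(t\omega)+g(-t\omega)=2c_0+\sum_kc_k$ for large $t$. Such directions $\omega$ are dense, and $s$ is continuous, so the lower bound follows.

For the upper bound, extend $f$ continuously to the closed upper hemisphere of $\mathbf S^n$. Choose $A$ so that the extension oscillates by at most $\varepsilon$ on the closure of each cell there. Let $c$ be the constant $(\max s+\min s)/4$. On a half-flat which is a ray through $\theta\in U$, put $w=f(\theta)-c$, and give the opposite ray the opposite value. On a ray through $(\omega,0)$, put $w=\{f_\infty(\omega)-f_\infty(-\omega)\}/2$. Put $w=0$ on all other half-flats. The first half-flat of a path is a ray in the closure of the cell to which the path leads. Hence $\lambda_A(f)$ exceeds the right-hand side of (5.1) by at most $\varepsilon$. □

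*Example 5.2.* Let $P\subset\mathbf R^n$ be a compact convex polytope with nonempty interior. Suppose that $P$ is simple, that is, each vertex lies on exactly $n$ facets. Then, whatever the number of facets,
$$\rho(\chi_P)=\frac{n-1}{2n}.\tag{5.2}$$

Let $A$ consist of $e$ and the vectors defining the facets. Call a flat *facial* if it is spanned by a face of $P$, where $P$ itself and the empty face are included. Suppose that both $\partial E$ and $[E]$ are facial. Then exactly one of $E$ and $-E$ meets $P$. We call it *inner* and the other *outer*. Put $w=1/(2n)$ on inner half-flats, $w=-1/(2n)$ on outer ones, and $w=0$ elsewhere. Put $c(L)=\operatorname{codim}L/(2n)$ for facial $L$, and $c(L)=0$ otherwise.

Consider first a path which begins with the ray through a vertex. Since $P$ is simple, all its flats are facial. If it has $i$ outer half-flats, where $0\le i\le n$, then
$$\Phi=\frac{n+1-2i}{2n}.$$
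The path leads into $P$ exactly when $i=0$. Thus its error in (3.4) is at most $(n-1)/(2n)$.

Any other path leading into $U$ leads outside $P$, and its first flat $[E_1]$ is not facial. If it has only one half-flat, then $\Phi=0$. Otherwise $w$ vanishes on its first two half-flats. The number of its remaining half-flats and the codimension of its end add up to $n-1$, so $|\Phi|\le(n-1)/(2n)$. This proves the upper bound.

For the lower bound, fix a complete path which begins at a vertex and consists of inner half-flats. For any labelling, let $\Phi_0$ be its value. Let $\Phi_1,\dots,\Phi_n$ be the values after one of its last $n$ half-flats is reversed, and $\Phi_*$ the value after all $n$ are reversed. Then
$$(n-1)\Phi_0+\Phi_*-\Phi_1-\dots-\Phi_n=0.$$
The same combination of the values of $\chi_P$ is $n-1$, and the absolute values of the coefficients add up to $2n$. Now (5.2) follows from (4.2). □

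Hyperplanes outside the arrangement are essential here. For a regular polygon with $2p$ sides, (5.2) gives $1/4$. If only the lines of its sides are used, averaging over rotations makes the network, on the open cells, an affine function of the number of violated side inequalities. This number takes the values $0$, $1$ and $p$, so the error is at least $(p-1)/(2p)$.

*Example 5.3.* Let $P\subset\Omega\subset\mathbf R^n$ be unions of cells of $A$. There is a step network $g$ with $H(g(x))=\chi_P(x)$ for all $x\in\Omega$ if and only if some labelling satisfies
$$\Phi(\gamma)\ge1\ \text{ for paths leading into }P,\qquad\Phi(\gamma)\le-1\ \text{ for paths leading into }\Omega\setminus P.\tag{5.3}$$

Indeed, a step network takes finitely many values. After adding a small constant and rescaling, such a $g$ satisfies $g\ge1$ on $P$ and $g\le-1$ on $\Omega\setminus P$. Lemma 2.2 then gives (5.3). Conversely, Theorem 3.1 turns (5.3) into an integral network satisfying these two inequalities, and Theorem B gives a step network within $1/2$ of it.

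If $\Omega$ is a union of open cells, (5.3) remains necessary when errors on a null set are tolerated. In that case the paths concerned are complete, so $X_\tau$ eventually lies in an open set on which both $g$ and $\chi_P$ are constant.

No general position assumption is made, and $\Omega$ may be unbounded. By Remark 4.1, the question is decidable in polynomial time for fixed $n$ and rational data. □

## 6. SUMMARY

1. The least uniform error $\rho(f)$ of three-layered step networks on $\mathbf R^n$, $n\ge2$, was studied without a bound on the number of units.
2. Every labelling of an arrangement yields an integral of step functions whose value at each point lies between the values of the paths leading there (Theorem 3.1).
3. If $f$ is constant on the cells of an arrangement, then $\rho(f)$ is the value of a finite linear program. An integral network attains it, and $N$ units approach it within $O(N^{-(n+1)/(2n)})$ (Corollary 3.2, Theorem 4.1). We do not claim that this rate is optimal.
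4. A finite linear program also gives $\rho(f)$ when $f$ is the output of a network with a sigmoid first hidden layer and continuous later layers (Theorem 4.3).
5. For a general bounded $f$, the error is the infimum of the programs (3.4). Four-point comparisons determine it up to a factor $n+3$, and the order of this factor is optimal (Theorems 4.1 and 4.4).
6. For bounded uniformly continuous $f$, sigmoid units have the same error. No scaling is needed if the Fourier transform of $d\varphi$ vanishes on no interval (Corollary 4.2).
7. The error is $(n-1)/(2n)$ for the indicator of a simple convex polytope, and the polyhedral regions classified by one hidden layer are exactly those satisfying (5.3) (Examples 5.2 and 5.3).

## APPENDIX

This appendix contains the two proofs postponed in the text.

*Proof of Lemma 2.3.* Let a finite signed measure $m$ on $[-\infty,\infty]$ annihilate the functions in question. By the Hahn–Banach theorem it suffices to show that $m=0$.

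If scaling is allowed, let $r\to\infty$ in $\varphi(r(u-t))$. This gives $m((t,\infty])=0$ whenever $t$ is not an atom of $m$. Since $m$ also annihilates the constants, $m=0$.

Now suppose that $r=1$. Letting $t\to+\infty$ gives $m(\{+\infty\})=0$. Letting $t\to-\infty$ and using the constants gives $m(\{-\infty\})=0$. For $t<t'$, the vanishing integral $\int\{\varphi(u-t)-\varphi(u-t')\}\,dm(u)$ is the mass of $[t,t')$ under the image of $m\otimes d\varphi$ by $(u,v)\mapsto u-v$. This image is therefore zero. Hence the Fourier transform of $m$ vanishes wherever that of $d\varphi$ does not. It is continuous and vanishes on a dense set, so $m=0$. □

*Proof of the last assertion of Theorem 4.4.* Put $k=\lfloor n/2\rfloor$.

**Step 1: the function.** Consider the words $u$ of length $1,\dots,k$ in the letters $\pm1$. Assign to them distinct vectors $v_u$ on the curve $(1,t,\dots,t^{n-1})$. Any $2k$ of these vectors are linearly independent. Let $W_u$ be the span of the $v_{u'}$ over all nonempty prefixes $u'$ of $u$, including $u$ itself. Let $u^-$ be $u$ without its last letter, and put $W_\emptyset=\{0\}$.

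Suppose that neither of $u,u'$ is a prefix of the other, and let $z$ be their longest common prefix. Then $W_u\cap W_{u'}=W_z$, and $W_z$ is contained in both $W_{u^-}$ and $W_{u'^-}$. Hence there is $K\ge1$ such that, for all such pairs and all $x$,
$$\operatorname{dist}(x,W_z)\le K\{\operatorname{dist}(x,W_u)+\operatorname{dist}(x,W_{u'})\}.\tag{A.1}$$
Say that $x$ *activates* $u$ if
$$2K\operatorname{dist}(x,W_u)<\operatorname{dist}(x,W_{u^-}).$$
If $x$ activated both $u$ and $u'$, then (A.1) would give $\operatorname{dist}(x,W_z)<\operatorname{dist}(x,W_z)$. Thus the words activated by $x$ form a chain under the prefix order. Let $b_u(x)$ be the letter which follows $u$ in the activated words properly extending $u$. Put $b_u(x)=0$ if there is no such word.

Let $p_u(x)$ be the normalized orthogonal projection of $x$ on $W_{u^-}^\perp$, with $p_u(x)=0$ for $x\in W_{u^-}$. Put $\xi_u=p_u(v_u)$. Then $x$ activates $u$ exactly when $p_u(x)$ lies in a certain pair of opposite open caps about $\pm\xi_u$. Choose an odd continuous function $\zeta_u$ on the unit sphere of $W_{u^-}^\perp$, supported in these caps, with $|\zeta_u|\le1$ and $\zeta_u(\xi_u)=1$. Put $\zeta_u(0)=0$. Define
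$$f_0(x)=\sum_u\zeta_u(p_u(x))\,b_u(x),\qquad f=f_0*\psi,$$
where $\psi$ is a smooth probability density with compact support. The function $f_0$ is bounded and Borel measurable, so $f$ is bounded and uniformly continuous.

**Step 2: $\rho(f)\ge k-1$.** Take a word with letters $\ell_1,\dots,\ell_k$ and prefixes $u_1,\dots,u_k$. For signs $s_1,\dots,s_k$, put
$$x_\tau=\sum_{j=1}^ks_j\tau^{j-k-1}v_{u_j}.$$
As $\tau\downarrow0$, we have $p_{u_j}(x_\tau+y)\to s_j\xi_{u_j}$, uniformly for bounded $y$. Eventually $x_\tau+y$ activates all the $u_j$, and hence no other word. Therefore
$$f(x_\tau)\to\sum_{j<k}s_j\ell_{j+1}.$$

Let $g$ be a step network. Apply item 2 of Lemma 2.2 to an arrangement in $\mathbf R^n$ having all the $W_u$ among its flats. This gives numbers $w(u)$ and $c(u)$, depending only on $g$ and the word $u$, such that
$$g(x_\tau)\to c(u_k)+\sum_{j\le k}s_jw(u_j).$$
Choose the letters successively so that $\ell_{j+1}w(u_j)\le0$ for all $j<k$. Fix $s_k=1$. Compare the choice $s_j=\ell_{j+1}$ for all $j<k$ with the choice $s_j=-\ell_{j+1}$ for all $j<k$. The two limits of $f-g$ differ by
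$$2\sum_{j<k}\{1-\ell_{j+1}w(u_j)\}\ge2(k-1).$$
Hence $\sup|f-g|\ge k-1$.

**Step 3: an estimate for $f_0$.** Let $D$ be a countable set of nonzero vectors which contains a dense subset of each $W_{u^-}^\perp$. Put $(\epsilon_1,\dots,\epsilon_4)=(1,1,-1,-1)$. Suppose that four sequences $x_i^m$ satisfy
$$\sum_i\epsilon_i\operatorname{sgn}(a\cdot x_i^m)=0\quad\text{for each }a\in D\text{ and all large }m,\tag{A.2}$$
where the threshold for $m$ may depend on $a$. We claim that
$$\limsup_m\Bigl|\sum_i\epsilon_if_0(x_i^m)\Bigr|\le12.\tag{A.3}$$

Pass to a subsequence which realizes the upper limit, along which each $\epsilon_ip_u(x_i^m)$ converges to some $z_{u,i}$, and along which the set of words activated by $x_i^m$ does not depend on $m$. Write $b_{u,i}=b_u(x_i^m)$.

Fix $u$. Each $z_{u,i}$ is a unit vector or zero, and in the latter case $p_u(x_i^m)=0$ for large $m$. By (A.2) and density, $\sum_i\operatorname{sgn}(a\cdot z_{u,i})=0$ for every $a\in W_{u^-}^\perp$ which is orthogonal to no nonzero $z_{u,i}$. Let $a$ cross one of the excluded hyperplanes $z^\perp$ at a generic point. We see that $z$ occurs among the $z_{u,i}$ as often as $-z$. The four indices therefore split into two pairs $\{i,j\}$ with $z_{u,i}=-z_{u,j}$. Since $\zeta_u$ is odd, such a pair contributes
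$$\zeta_u(z_{u,i})\,(b_{u,i}-b_{u,j})$$
to the limit of the sum in (A.3).

This contribution has absolute value at most $2$. If it is nonzero, then both $x_i^m$ and $x_j^m$ activate $u$. Moreover, no proper extension of $u$ is activated by both, since otherwise $b_{u,i}=b_{u,j}$. Thus $u$ is the longest word activated by both points. Each of the six pairs $\{i,j\}$ therefore contributes for at most one $u$, and (A.3) follows.

**Step 4: $\delta(f)\le12$.** Take increasing arrangements $A_m$ whose union contains $(a,-t)$ for all $a\in D$ and all rational $t$. Choose points $x_1^m,\dots,x_4^m$, balanced for $A_m$, such that
$$\Bigl|\sum_i\epsilon_if(x_i^m)\Bigr|\ge\delta(f)-1/m.$$
By a diagonal argument, we may suppose that $a\cdot x_i^m$ converges to some $r_i(a)\in[-\infty,\infty]$ for every $a\in D$ and every $i$. Then
$$\sum_i\epsilon_i\operatorname{sgn}(r_i(a)-t)=0$$
for every rational $t$ different from the $r_i(a)$, and hence for every real $t$ different from them.

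For almost every $y\in\mathbf R^n$, we have $a\cdot y\ne r_i(a)$ for all $a\in D$ and all $i$. For such $y$, the sequences $x_i^m-y$ satisfy (A.2), and hence (A.3). Since $f_0$ is bounded, Fatou's lemma gives
$$\delta(f)\le\int\limsup_m\Bigl|\sum_i\epsilon_if_0(x_i^m-y)\Bigr|\,\psi(y)\,dy\le12.\qquad\square$$
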